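# Sign non-reversal for singular M-matrices and M-operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jeyaraman and Sivakumar proved that a symmetric Z-matrix is a $P_\#$-matrix exactly when it is an M-matrix with "property c", and exactly when it is range monotone or strictly range semimonotone. We show that these equivalences hold for every Z-matrix. They persist when the range of $A$ is replaced by that of any power $A^k$ and "property c" by the requirement that the index be at most $k$. They also hold for bounded Z-operators of finite descent on Banach lattices. Without any assumption on the descent, a uniform sign non-reversal inequality characterizes the M-operators of index at most $k$. When $k=1$ and $-A$ generates a contraction semigroup, its best constant is within a factor $8$ of the norm of the group inverse on the range. For Z-matrices with nonnegative row sums (in the $\infty$-norm) or column sums (in the $1$-norm), we obtain the sharp factor $2$. We also determine all range column sufficient Z-matrices.

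*MSC:* 15A09, 15B48, 47B65, 90C33

*Keywords:* M-matrix with "property c"; $P_\#$-matrix; Range monotonicity; Drazin inverse; Banach lattice; Linear complementarity problem

## 1. Introduction

Inequalities between real vectors or matrices are understood entrywise, and $x\circ y$ is the entrywise product. We write $R(A)$, $N(A)$ and $\rho(A)$ for the range, null space and spectral radius of $A$, and $\mathbf 1$ for the vector of ones. Given $A\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the problem $LCP(A,q)$ asks for $x\ge0$ with $Ax+q\ge 0$ and $x\circ(Ax+q)=0$. It is uniquely solvable for every $q$ precisely when $A$ is a *P-matrix*, that is, when $x\circ Ax\le0$ forces $x=0$ [4]. If this implication is required only for $x\ge0$, then $A$ is *strictly semimonotone*.

A *Z-matrix* is a matrix $A=sI-B$ with $s>0$ and $B\ge0$. It is an *M-matrix* if $\rho(B)\le s$. The following result is classical.

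**Theorem 1.1** ([2,4]). *For a Z-matrix, the following properties are equivalent: being a P-matrix, being an invertible M-matrix, having a nonnegative inverse, and being strictly semimonotone.*

Singular versions of these properties are obtained by restricting $x$ to $R(A)$ and replacing the inverse by the group inverse $A^\#$. The notion of a $P_\#$-matrix comes from [15]. By a theorem of Plemmons [14], an M-matrix has *"property c"* exactly when $A^\#$ exists. Jeyaraman and Sivakumar related these notions as follows.

**Theorem 1.2** ([8, Theorem 3.1 and Corollary 3.2]). *For a Z-matrix $A$, consider the statements:*

- (a) *$A$ is a $P_\#$-matrix: $x\in R(A)$ and $x\circ Ax\le0$ imply $x=0$.*
- (b) *$A$ is an M-matrix with "property c".*
- (c) *$A$ is range monotone: $x\in R(A)$ and $Ax\ge0$ imply $x\ge0$.*
- (d) *$A^\#$ exists and $A^\#x\ge0$ whenever $0\le x\in R(A)$.*
- (e) *$0\le x\in R(A)$ and $Ax\le0$ imply $x=0$.*
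- (f) *$A$ is strictly range semimonotone: $0\le x\in R(A)$ and $x\circ Ax\le0$ imply $x=0$.*

*Then (a) ⇒ (b) ⇔ (c) ⇔ (d) ⇒ (e) ⇒ (f). If $A$ is symmetric, all six are equivalent.*

They also proved the equivalence in orders $2$ and $3$, and asked about higher orders. Sivakumar, Sushmitha and Wendler [19, Remark 2.11] later recorded the implication (b) ⇒ (a) as open.

Our first objective is to remove the symmetry hypothesis, together with the restrictions to index one and to finite dimension. Theorem 3.1 proves the equivalence on $R(A^k)$, for every $k\ge0$ and every bounded Z-operator of finite descent on a Banach lattice. Every matrix has finite descent, so $k=0$ gives Theorem 1.1 and $k=1$ answers the question above. The theorem also adds a uniform version of (a), which is equivalent to (b) and (d) with no assumption on the descent.

The second objective is to make (b) ⇒ (a) quantitative. Theorem 3.2 compares the constant in the uniform version of (a) with the norm of $A^\#$ on $R(A)$. The comparison depends only on $\sup_{t\ge0}\|e^{-tA}\|$, and not on the dimension. Theorem 3.3 gives the optimal comparison for Z-matrices with nonnegative row sums in the $\infty$-norm, or nonnegative column sums in the $1$-norm. These include the matrices $I-T$ with $T$ stochastic.

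The third objective concerns *range column sufficiency*, the property that $x\in R(A)$ and $x\circ Ax\le0$ imply $x\circ Ax=0$. In [8] it is shown to be equivalent to (b) for normal Z-matrices, but not for all Z-matrices. Theorem 3.4 characterizes it for every Z-matrix.

Some related work should be mentioned. For matrices of arbitrary index, the link between (b), (c) and (d) belongs to the theory of Neumann and Plemmons [13]. Nonnegative vectors in generalized null spaces were described by Rothblum [17]. Range monotonicity has been studied for Lyapunov and Stein operators in [5] and for irreducible Z-transformations in [6]. P-operators on Banach lattices appear in [16], and singular irreducible M-operators in [9]. Error bounds for complementarity problems with P-matrices, including invertible M-matrices, were given by Mathias and Pang [12] and by Chen and Xiang [3]. Corollary 3.2 is a singular counterpart of these bounds.

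Section 2 introduces the operator classes and proves the lattice inequality on which our estimates rest. Section 3 contains the main results.

## 2. Operator classes

### 2.1. Z-operators and the index

Let $X\ne\{0\}$ be a real Banach lattice [18], for example $\mathbb R^n$ with an absolute norm, or an $L^p$ space. We write $x^+=x\vee0$, $x^-=(-x)^+$ and $|x|=x^++x^-$. All operators are linear and bounded, and spectra refer to the complexification.

A *Z-operator* is an operator $A=sI-B$ with $s>0$ and $B\ge0$. We keep such a representation fixed, and put
$$T_t=e^{-tA}=e^{-st}e^{tB}\ge0\qquad(t\ge0).$$
We call $A$ an *M-operator* if $\rho(B)\le s$. The spectral radius of a positive operator belongs to its spectrum [18, Proposition V.4.1]. So $A$ is an M-operator exactly when it has no negative spectral value, and the notion does not depend on the representation. For an M-operator, the spectrum of $A$ lies in the disc $|\lambda-s|\le s$, and
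$$(A+\varepsilon I)^{-1}=\sum_{j\ge0}(s+\varepsilon)^{-j-1}B^j\ge0\qquad(\varepsilon>0).\tag{2.1}$$

We say that $A$ has *index at most $k$* if $Y=R(A^k)$ is closed, $A$ maps $Y$ bijectively onto $Y$, and $X=N(A^k)\oplus Y$. The *Drazin inverse* $A^D$ then equals $(A|_Y)^{-1}$ on $Y$ and $0$ on $N(A^k)$. For $k=1$ it is $A^\#$. We say that $A$ has *finite descent* if $R(A^m)=R(A^{m+1})$ for some $m$.

### 2.2. Sign non-reversal

For $x,y\in X$ define
$$x\diamond y=(x^+\wedge y^+)+(x^-\wedge y^-).$$
In $\mathbb R^n$, the $i$th coordinate of $x\diamond y$ is $\min(|x_i|,|y_i|)$ if $x_iy_i>0$, and is zero otherwise. Thus $x\diamond y=0$ means $x\circ y\le0$. In every Banach lattice,
$$0\le x\diamond y\le|y|,\qquad |x\diamond y-x\diamond y'|\le|y-y'|.\tag{2.2}$$
For a Z-operator $A=sI-B$ we set
$$r(x)=(sx)\diamond Ax .$$
This vector lies between $\min(1,s)\,(x\diamond Ax)$ and $\max(1,s)\,(x\diamond Ax)$. The next lemma is an elementary form of Kato's inequality (see [1]).

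**Lemma 2.1.** *For a Z-operator $A$ and $x\in X$,*
$$Ax^+\le sx^+\wedge(Ax)^+,\qquad Ax^-\le sx^-\wedge(Ax)^-.$$
*In particular, $(Ax^+)^++(Ax^-)^+\le r(x)$.*

**Proof.** Since $Bx^+\ge0$, we have $Ax^+\le sx^+$. Since $Bx^+\ge(Bx)^+$, we also have $Ax^+\le(sx)^+-(Bx)^+\le(Ax)^+$. Now replace $x$ by $-x$. □

The difficulty noted in [8] is that $x\in R(A)$ gives no evident reason for $|x|$ to lie in $R(A)$. The following lemma avoids it by bounding $|x|$ in terms of an average of $x$ itself.

**Lemma 2.2.** *Let $A$ be a Z-operator. Let $S,L\ge0$ satisfy $I-S=LA$ and $\rho(S)\le1$. Then, for every $x\in X$,*
$$|x|\le(2I-S)^{-1}\big(|Sx|+2Lr(x)\big).$$

**Proof.** By Lemma 2.1, $x^\pm=Sx^\pm+LAx^\pm\le Sx^\pm+Lr(x)$. Using $u\vee v=\frac12(u+v+|u-v|)$, we obtain
$$|x|=x^+\vee x^-\le(Sx^+\vee Sx^-)+Lr(x)=\tfrac12\big(S|x|+|Sx|\big)+Lr(x).$$
Hence $(2I-S)|x|\le|Sx|+2Lr(x)$. Apply the positive operator $(2I-S)^{-1}=\sum_{j\ge0}2^{-j-1}S^j$. □

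### 2.3. Classes of an M-matrix

Let $A=(a_{ij})$ be an M-matrix, and write $A_J$ for its principal submatrix on $J$. An index $i$ *has access to* $j$ if $i=j$ or there is a path from $i$ to $j$ along nonzero entries of $A$. Mutual access partitions the indices into *classes*. A class $\alpha$ is *singular* if $A_\alpha$ is singular, and *initial* if no other class has access to it. The *level* of a singular class is the largest length of a sequence of distinct singular classes that begins with it and in which each class has access to the next.

We use two known facts.

- If $\alpha$ is singular, then $0$ is an algebraically simple eigenvalue of $A_\alpha$, with positive left and right eigenvectors. Every proper principal submatrix of $A_\alpha$ is an invertible M-matrix [2, Chapter 6].
- The index of $A$ is the largest level of a singular class, or $0$ if there is none [17].

For a singular class $\alpha$, let $\pi_\alpha$ be the positive left null vector of $A_\alpha$ with sum $1$, extended by zeros. We write $\pi_\alpha(D)$ for the sum of its entries over a set $D$.

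**Lemma 2.3.** *Let $A$ be an M-matrix with $A\mathbf 1\ge0$.*

- (a) *The rows belonging to a singular class vanish outside that class. Moreover, $g\in R(A)$ if and only if $\pi_\alpha^Tg=0$ for every singular class $\alpha$.*
- (b) *Let $D$ contain no singular class, and let $c\ge0$. If $Au\le0$ on $D$ and $u\le c$ off $D$, then $u\le c\mathbf 1$.*

**Proof.** (a) For a singular class $\alpha$ we have $A_\alpha\mathbf 1\ge(A\mathbf 1)_\alpha\ge0$. Multiplying by the positive left null vector gives $A_\alpha\mathbf 1=0$. The remaining entries in these rows are nonpositive and have nonnegative sum, so they vanish. Thus $\pi_\alpha^TA=0$. The $\pi_\alpha$ are linearly independent, and their number is the algebraic multiplicity of the eigenvalue $0$. Hence they span $N(A^T)$.

(b) The matrix $A_D$ is an invertible M-matrix. The vector $v=u-c\mathbf 1$ satisfies $Av\le0$ on $D$ and $v\le0$ off $D$. Hence $A_Dv_D\le0$, and so $v_D\le0$. □

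## 3. Range monotonicity and sign non-reversal

We begin with the main theorem. Its statements (a)–(f) reduce to those of Theorem 1.2 when $X=\mathbb R^n$ and $k=1$.

**Theorem 3.1.** *Let $A$ be a Z-operator on a Banach lattice $X$, let $k\ge0$, and put $Y=R(A^k)$. Consider the statements:*

- (u) *There is $C>0$ such that $\|x\|\le C\|x\diamond Ax\|$ for all $x\in Y$.*
- (a) *$x\in Y$ and $x\diamond Ax=0$ imply $x=0$.*
- (b) *$A$ is an M-operator of index at most $k$.*
- (c) *$x\in Y$ and $Ax\ge0$ imply $x\ge0$.*
- (d) *$A$ has index at most $k$, and $A^Dx\ge0$ whenever $0\le x\in Y$.*
- (e) *$0\le x\in Y$ and $Ax\le0$ imply $x=0$.*
- (f) *$0\le x\in Y$ and $x\diamond Ax=0$ imply $x=0$.*

*Then (u), (b) and (d) are equivalent, and they imply the other four statements. If $A$ has finite descent, in particular if $A$ is a matrix, then all seven are equivalent.*

**Proof.** The implications (u) ⇒ (a) ⇒ (f) and (d) ⇒ (c) ⇒ (e) are immediate. For $x\ge0$ we have $x\diamond Ax=x\wedge(Ax)^+$ and $(Ax)^+\le sx$. So in this case $x\diamond Ax=0$ holds exactly when $Ax\le0$, which gives (e) ⇔ (f).

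**(b) ⇒ (d).** If $0\le x\in Y$, then $A^Dx=\lim_{\varepsilon\downarrow0}(A+\varepsilon I)^{-1}x\ge0$ by (2.1).

**(b) ⇒ (u).** The spectrum of $A|_Y$ is a compact subset of the disc $|\lambda-s|\le s$ that omits $0$. It therefore lies in the open right half-plane. On $N(A^k)$, the operator $T_t$ is a polynomial in $t$ of degree less than $k$. Hence there are $c,\delta>0$ with
$$\|T_t|_Y\|\le ce^{-\delta t},\qquad\|T_t\|\le c(1+t)^k\qquad(t\ge0).\tag{3.1}$$
Take $S=T_t$ and $L=\int_0^tT_\tau\,d\tau$. These are positive, $I-S=LA$, and $\rho(S)\le1$. Also
$$\|(2I-S)^{-1}\|\le\sum_{j\ge0}2^{-j-1}c(1+jt)^k\le c'(1+t)^k,$$
with $c'$ independent of $t$. For $x\in Y$, Lemma 2.2 gives
$$\|x\|\le c'(1+t)^k\big(ce^{-\delta t}\|x\|+2\|L\|\,\|r(x)\|\big).$$
Fixing $t$ with $cc'(1+t)^ke^{-\delta t}\le\frac12$ yields (u).

**(u) ⇒ (b).** Suppose that $\lambda=\rho(B)-s>0$. As a boundary point of the spectrum of $B$, the number $\rho(B)$ is an approximate eigenvalue. Taking real or imaginary parts, we find unit vectors $z_j\in X$ with $(A+\lambda I)z_j\to0$. The vectors $x_j=A^kz_j\in Y$ satisfy $\|x_j\|\to\lambda^k$ and $(A+\lambda I)x_j\to0$. Since $x_j\diamond(-\lambda x_j)=0$, (2.2) gives $x_j\diamond Ax_j\to0$, contradicting (u). Thus $A$ is an M-operator.

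Let $W$ be the closure of $Y$. By (u) and (2.2), $\|x\|\le C\|Ax\|$ on $W$. By (2.1), $A+\varepsilon I$ is invertible on the invariant subspace $W$. For $0<\varepsilon<1/(2C)$, its inverse there has norm at most $2C$. As $2C\varepsilon<1$, the operator $A$ is itself invertible on $W$.

It follows that $W=A^kW\subseteq Y$, so $Y$ is closed. For each $x\in X$ there is a unique $y\in Y$ with $A^ky=A^kx$. Hence $X=N(A^k)\oplus Y$.

**(e) and finite descent ⇒ (b).** We may assume that $s=1$.

*Step 1. If $z\ge0$ and $Bz\ge(1+\varepsilon)z$ for some $\varepsilon>0$, then $z=0$.*

Suppose that $z\ne0$. Choose $n\ge1$ with $\frac\varepsilon2(1+\varepsilon)^n\ge1$, and put $z'=B^{n+1}z-z$. Then $z'\ge\varepsilon z$. Since $B^{n+1}z\ge(1+\varepsilon)^nBz$,
$$Bz'-\left(1+\tfrac\varepsilon2\right)z'\ge\tfrac\varepsilon2B^{n+1}z-Bz\ge0 .$$
So $z'$ is a nonzero vector of the same kind, with $\varepsilon/2$ in place of $\varepsilon$. Moreover $z'=-A(I+B+\dots+B^n)z$, so $z\in R(A^j)$ implies $z'\in R(A^{j+1})$. After $k$ repetitions we obtain a nonzero $x\ge0$ in $Y$ with $Bx\ge x$. This contradicts (e).

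*Step 2. For $\varepsilon>0$, $(A+\varepsilon I)x\ge0$ implies $x\ge0$.*

Lemma 2.1, applied to the Z-operator $A+\varepsilon I$, gives $(A+\varepsilon I)x^-\le0$. By Step 1, $x^-=0$. In particular, $A+\varepsilon I$ is injective.

*Step 3. $A$ is an M-operator of finite index.*

The perturbation argument in this step is standard in the theory of ascent and descent [11]. Let $V=R(A^m)=R(A^{m+1})$ with $m\ge1$, and give $V$ the complete norm $\|v\|_V=\inf\{\|u\|:A^mu=v\}$. Then $A$ is a bounded surjection of $V$. By the open mapping theorem there is $\gamma>0$ such that each $v\in V$ equals $Au$ for some $u\in V$ with $\|u\|_V\le\gamma\|v\|_V$.

Let $0<\varepsilon<1/(2\gamma)$. Successive approximation solves $(A+\varepsilon I)u=v$ in $V$ with $\|u\|_V\le2\gamma\|v\|_V$. By Step 2, $A+\varepsilon I$ is therefore invertible on $V$, with inverse of norm at most $2\gamma$. Hence $A$ is invertible on $V$, and $X=N(A^m)\oplus V$. The addition map $N(A^m)\times V\to X$ is a continuous bijection of Banach spaces, so $V$ is closed in $X$.

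Since $A$ is nilpotent on $N(A^m)$, the operator $A+\varepsilon I$ is invertible on $X$. Its inverse is positive by Step 2. With $\lambda=1+\varepsilon$, the identity
$$(\lambda I-B)^{-1}=\sum_{i=0}^j\lambda^{-i-1}B^i+\lambda^{-j-1}B^{j+1}(\lambda I-B)^{-1}$$
gives $0\le B^j\le\lambda^{j+1}(\lambda I-B)^{-1}$ for all $j$. Thus $\rho(B)\le1+\varepsilon$, and letting $\varepsilon\downarrow0$ gives $\rho(B)\le1$.

*Step 4. The index is at most $k$.*

Let $E$ be the projection onto $N(A^m)$ along $V$, and let $p\ge0$ be least with $A^pE=0$. We must show that $p\le k$. If $p>k$, then
$$Q=(-A)^{p-1}E=\lim_{\varepsilon\downarrow0}\varepsilon^p(A+\varepsilon I)^{-1}$$
is positive and nonzero, with $AQ=0$ and $R(Q)\subseteq Y$. Choose $z\ge0$ with $Qz\neq0$. Then $x=Qz$ contradicts (e).

**(d) ⇒ (b).** Statement (d) implies both (e) and finite descent, so the preceding argument applies. □

The case of matrices and $k=1$ answers the question of [8].

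**Corollary 3.1.** *The six statements of Theorem 1.2 are equivalent for every Z-matrix.*

**Remark 3.1.** Finite descent cannot be omitted from the last assertion of Theorem 3.1. Let $U$ be the forward shift on $\ell^2$.

The operator $A=I-2U$ satisfies (a) and (c) on the whole space, as one sees by considering the coordinates in order. It is not an M-operator, because $\rho(2U)=2$.

Even (f) ⇒ (a) can fail, and it can do so for an M-operator. Take $k=1$, let $\mathbf e_1$ be the first unit vector of $\ell^2$, and define on $\mathbb R^2\times\mathbb R^2\times\ell^2$
$$A(a,b,y)=\big(-b,\ 0,\ (I-U)y-(b_1+b_2)\mathbf e_1\big).$$
Here $I-A$ is positive and has spectral radius $1$. Suppose that $x=A(a,b,y)\ge0$ and $Ax\le0$. The third component $y'$ of $x$ satisfies $y'\ge0$ and $(I-U)y'\le0$, so $y'=0$. Then $y$ is the constant sequence $b_1+b_2$, which forces $b_1+b_2=0$. Since $-b\ge0$, we get $x=0$. Thus (e) and (f) hold. However, $((1,-1),0,0)$ lies in $R(A)\cap N(A)$, so (a) and (c) fail.

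We next estimate the constant in (u). For an M-operator of index at most $1$, put
$$\kappa=\|A^\#|_{R(A)}\|,$$
and let $K$ be the least constant such that
$$\|x\|\le K\|r(x)\|\qquad(x\in R(A)).$$

The Kallman–Rota inequality [10] states that $\|Aw\|^2\le4\|w\|\|A^2w\|$ when $-A$ generates a contraction semigroup. Inequality (3.2) below is a one-sided version for Z-operators. It retains only the part of $A^2w$ whose sign agrees with that of $Aw$. The optimization over $t$ in the proof is the one used in [10].

**Theorem 3.2.** *Let $A$ be a Z-operator with $\mu=\sup_{t\ge0}\|e^{-tA}\|<\infty$. Then*
$$\|Aw\|^2\le8\mu^2\,\|w\|\,\|r(Aw)\|\qquad(w\in X),\tag{3.2}$$
*and $x\diamond Ax\neq0$ for every nonzero $x$ in the closure of $R(A)$. Every M-operator of index at most $1$ has $\mu<\infty$ and satisfies*
$$\kappa\le K\le8\mu^2\kappa .$$

**Proof.** First let $\mu=1$. For $t>0$ put
$$S=\frac1t\int_0^tT_\tau\,d\tau,\qquad L=\frac1t\int_0^t\!\!\int_0^\tau T_\theta\,d\theta\,d\tau .$$
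These operators are positive and satisfy $I-S=LA$. We have $\|S\|\le1$, $\|(2I-S)^{-1}\|\le1$ and $\|L\|\le t/2$. By Lemma 2.2,
$$\|x\|\le\|Sx\|+t\|r(x)\|\qquad(x\in X).\tag{3.3}$$
If $x=Aw$, then $Sx=(w-T_tw)/t$, so $\|x\|\le2\|w\|/t+t\|r(x)\|$. Taking the infimum over $t$ gives (3.2). Furthermore, $Sx\to0$ as $t\to\infty$ for every $x$ in the closure of $R(A)$. By (3.3), such an $x$ vanishes if $r(x)=0$.

For general $\mu$, use the lattice norm $\|y\|'=\sup_{t\ge0}\|T_t|y|\|$. It satisfies $\|y\|\le\|y\|'\le\mu\|y\|$, and every $T_t$ is a contraction for it. The first two assertions follow from the case already proved.

Now let $A$ be an M-operator of index at most $1$. Then $T_t$ is the identity on $N(A)$ and decays on $R(A)$ by (3.1), so $\mu<\infty$. For $x\in R(A)$, take $w=A^\#x$ in (3.2) and use $\|w\|\le\kappa\|x\|$. This gives $K\le8\mu^2\kappa$. Finally, $\kappa$ is the least constant with $\|x\|\le\kappa\|Ax\|$ on $R(A)$. Since $r(x)\le|Ax|$, we get $\kappa\le K$. □

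In the two settings that arise from Markov chains, the factor can be determined exactly.

**Theorem 3.3.** *Let $A$ be a Z-matrix. Suppose either that $A^T\mathbf 1\ge0$ and $\mathbb R^n$ carries the $1$-norm, or that $A\mathbf 1\ge0$ and $\mathbb R^n$ carries the $\infty$-norm. Then $A$ is an M-matrix with "property c", and*
$$\kappa\le K\le2\kappa .$$
*In both cases the factor $2$ is attained in every even order.*

**Proof.** In both cases $\|B\|\le s$, so $\mu=1$. Theorems 3.2 and 3.1 show that $A$ is an M-matrix with "property c" and that $\kappa\le K$.

*The $1$-norm.* Since $\mathbf 1^TAx^\pm\ge0$, we have $\|Ax^\pm\|_1\le2\|(Ax^\pm)^+\|_1$. Lemma 2.1 then gives $\|Ax\|_1\le2\|r(x)\|_1$. Hence $K\le2\kappa$.

*The $\infty$-norm.* Let $x\in R(A)$ and $\|r(x)\|_\infty\le1$, so that $Ax^\pm\le\mathbf 1$. By homogeneity, and because $r(-x)=r(x)$, it suffices to prove that $x\le2\kappa\mathbf 1$.

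Put $D_\pm=\{i:\pm x_i>0\}$. By Lemma 2.3(a), neither set contains a singular class. Call a singular class $\alpha$ *heavy* if $\pi_\alpha(D_+)>\frac12$. Let $G$ be the set of all $g\in R(A)$ with $\|g\|_\infty\le1$ such that

- $g_i=-1$ if $i\in D_-$ lies in a heavy class;
- $g_i=1$ if $i\in D_+$ does not lie in a heavy class.

In each singular class $\alpha$, the prescribed coordinates have $\pi_\alpha$-mass at most $\frac12$. The remaining coordinates can therefore be chosen in $[-1,1]$ so that $\pi_\alpha^Tg=0$. By Lemma 2.3(a), $G$ is nonempty. It is also compact and convex.

The Hartman–Stampacchia theorem [7] states that, for a continuous map $\Phi:G\to\mathbb R^n$ on such a set, there is $g\in G$ with $\Phi(g)^T(h-g)\le0$ for all $h\in G$. Put $\pi=\sum_\alpha\pi_\alpha$, and apply the theorem to $\Phi(g)=\pi\circ(x-A^\#g)$. With $y=A^\#g$ and $v=x-y$, we obtain $Ay=g$, $\|y\|_\infty\le\kappa$, and
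$$\sum_i\pi_iv_i(h_i-g_i)\le0\qquad(h\in G).\tag{3.4}$$

We claim that $v_j\le\kappa$ whenever $j\in D_+$ and $g_j<1$. Such a $j$ lies in a heavy class $\alpha$. The vector $u=x^-+y$ satisfies $Au\le0$ on $D_-\cap\alpha$ and $u\le\kappa$ on $\alpha\setminus D_-$. The rows in $\alpha$ vanish outside $\alpha$, so Lemma 2.3(b) applies to $A_\alpha$ and gives $u\le\kappa$ on $\alpha$. Consequently $v\ge-u\ge-\kappa$ on $\alpha$.

Let $\Lambda=\{i\in\alpha:g_i>-1\}$ and $\ell=\pi_\alpha(\Lambda)$. Since $\pi_\alpha^Tg=0$ and $g\le\mathbf 1$, we have $\ell\ge\frac12$. For $i\in\Lambda\setminus\{j\}$ and small $\delta>0$, increasing $g_j$ by $\delta/\pi_j$ and decreasing $g_i$ by $\delta/\pi_i$ produces an element of $G$. Thus (3.4) gives $v_i\ge v_j$ for all $i\in\Lambda$. As $v\in R(A)$,
$$0=\pi_\alpha^Tv\ge\ell v_j-(1-\ell)\kappa .$$
Hence $v_j\le\kappa$, as claimed.

Now let $D=\{i\in D_+:g_i=1\}$. On $D$ we have $A(x^+-y)\le0$. Off $D$ we have $x^+-y\le\kappa$, by the claim and the bound on $y$. Lemma 2.3(b) gives $x^+\le y+\kappa\mathbf 1\le2\kappa\mathbf 1$.

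*Sharpness.* Let $n=2m$, $s=1$ and $(Ax)_i=x_i-x_{i-1}$, with indices taken modulo $n$. All row and column sums vanish, and $R(A)$ consists of the vectors with sum zero. For such a vector $y$, summation by parts gives
$$y_i=\frac1n\sum_{j=0}^{n-1}\Big(\frac{n-1}2-j\Big)(Ay)_{i-j}.$$
The absolute values of the coefficients sum to $m/2$. So $\kappa\le m/2$ in both norms.

For $x=(1,2,\dots,m,-1,-2,\dots,-m)^T$ we have $\|x\|_\infty=m$ and $r(x)=\mathbf 1$. For the vector $x$ with $m$ entries $1$ followed by $m$ entries $-1$, we have $\|x\|_1=2m$ and $\|r(x)\|_1=2$. Thus $K\ge m\ge2\kappa$ in both norms. □

These estimates give error bounds for complementarity problems. The solutions of $LCP(A,q)$ are the zeros of
$$F_q(x)=sx\wedge(Ax+q),$$
and we use this as the definition in a Banach lattice.

**Corollary 3.2.** *Let $A$ be an M-operator of index at most $k$. There is a constant $K_k$ such that*
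$$\|x-y\|\le K_k\|F_q(x)-F_q(y)\|$$
*for all $q,x,y\in X$ with $x-y\in R(A^k)$. In particular, each coset of $R(A^k)$ contains at most one solution of $LCP(A,q)$. For $k=1$ one may take $K_1=8\mu^2\kappa$, and $K_1=2\kappa$ under the hypotheses of Theorem 3.3.*

**Proof.** Put $z=x-y$. The lattice inequality $a\wedge b-a'\wedge b'\ge(a-a')\wedge(b-b')$ gives
$$(F_q(x)-F_q(y))^+\ge sz^+\wedge(Az)^+.$$
Interchanging $x$ and $y$ and adding, we get $|F_q(x)-F_q(y)|\ge r(z)$. Now apply Theorems 3.1–3.3. □

We turn to column sufficiency. For $k=1$, statement (b) below is range column sufficiency.

**Theorem 3.4.** *Let $A$ be a Z-matrix, let $k\ge0$, and put $Y=R(A^k)$. The following are equivalent:*

- (a) *$x\in Y$ and $x\circ Ax\le0$ imply $Ax=0$.*
- (b) *$x\in Y$ and $x\circ Ax\le0$ imply $x\circ Ax=0$.*
- (c) *$0\le x\in Y$ and $x\circ Ax\le0$ imply $x\circ Ax=0$.*
- (d) *$A$ is an M-matrix in which every singular class of level greater than $k$ is initial.*

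**Proof.** Clearly (a) ⇒ (b) ⇒ (c).

**(d) ⇒ (a).** Let $J$ be the complement of the union of the singular classes of level greater than $k$. Since those classes are initial, $(Aw)_J=A_Jw_J$ for every $w$. By Rothblum's theorem, $A_J$ is an M-matrix of index at most $k$.

Let $x\in Y$ and $x\circ Ax\le0$. Then $x_J\in R(A_J^k)$, so $x_J=0$ by Theorem 3.1. Hence $(Ax)_J=0$, and $(Ax)_\alpha=A_\alpha x_\alpha$ for every class $\alpha$ outside $J$. Lemma 2.1 gives $A_\alpha x_\alpha^\pm\le0$. Multiplying by the positive left null vector of $A_\alpha$ shows that $A_\alpha x_\alpha^\pm=0$. Thus $Ax=0$.

**(c) ⇒ (d).** If $\rho(B)>s$, a nonnegative Perron vector of $B$ lies in $Y$ and violates (c). So $A$ is an M-matrix.

Let $\beta$ be a singular class of level greater than $k$. Choose distinct singular classes $\beta_k=\beta,\beta_{k-1},\dots,\beta_0$, each having access to the next. Extend a positive null vector of $A_{\beta_0}$ by zeros to a vector $z$. Then $Az\le0$, so $z(t)=T_tz$ is nonnegative and nondecreasing.

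We claim that, for $0\le j\le k$, there is $c_j>0$ with
$$\pi_{\beta_j}^Tz(t)\ge c_jt^j\quad\text{for all large }t.\tag{3.5}$$
For $j=0$ this follows from monotonicity. Suppose that it holds for some $j<k$. There are $i\in\beta_{j+1}$ and $l\notin\beta_{j+1}$ such that $a_{il}<0$ and $l$ has access to $\beta_j$. The entries of $T_1$ in row $l$ and the columns $\beta_j$ are positive. So $z_l(t+1)$ is at least a positive multiple of $\pi_{\beta_j}^Tz(t)$. Also,
$$\frac d{dt}\,\pi_{\beta_{j+1}}^Tz(t)=-\pi_{\beta_{j+1}}^TAz(t)\ge(\pi_{\beta_{j+1}})_i\,|a_{il}|\,z_l(t).$$
Integration proves (3.5) for $j+1$.

Let $E$ be the projection onto $N(A^n)$ along $R(A^n)$. Then $p(t)=T_tEz$ is a polynomial in $t$, and $z(t)-p(t)\to0$ by (3.1). Since $z(t)\ge0$, each nonzero coordinate of $p$ has positive leading coefficient. Therefore, for large $t$, the vector
$$x(t)=p^{(k)}(t)=(-A)^kp(t)\in Y$$
satisfies $x(t)\ge0$ and $Ax(t)=-x'(t)\le0$. By (c), $x(t)\circ x'(t)=0$ for large $t$. So $x(t)$ is a constant vector $x$, with $0\le x\in Y$ and $Ax=0$. By (3.5) with $j=k$, we have $x_\beta\ne0$.

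If $a_{il}<0$ and $x_l>0$, then $(Ax)_i=0$ forces $x_i>0$. Hence $x$ is positive at every index having access to $\beta$.

Suppose that $\beta$ is not initial, and let $H\neq\emptyset$ consist of the indices outside $\beta$ that have access to $\beta$. For each class $\alpha\subseteq H$ there is an entry $a_{il}<0$ with $i\in\alpha$, $l\notin\alpha$ and $x_l>0$. Thus $A_\alpha x_\alpha$ is nonnegative and nonzero. This is impossible if $A_\alpha$ has a positive left null vector, so $\alpha$ is not singular. It follows that $A_H$ is invertible.

The subspace of vectors supported on $H$ is invariant under $A$. It is therefore contained in $Y$, and it contains a vector $v$ such that $Av$ is the indicator vector of $H$. For small $\delta>0$, the vector $w=x-\delta v\in Y$ is nonnegative, and is positive on $H$. Since $Aw=-\delta Av$, the product $w\circ Aw$ is nonpositive and nonzero. This contradicts (c). □

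The implication (c) ⇒ (b) for $k=1$ answers the question in [8, Remark 2.5], without the range monotonicity assumed there. The theorem also identifies exactly what separates range column sufficiency from the statements of Theorem 1.2.

**Corollary 3.3.** *A range column sufficient Z-matrix is an M-matrix of index at most $2$. A Z-matrix satisfies the statements of Theorem 1.2 if and only if it is range column sufficient and has a group inverse.*

**Proof.** A singular class of level at least $3$ has access to another singular class of level at least $2$, which is then not initial. So the first assertion follows from Theorem 3.4 and Rothblum's theorem. For the second, a $P_\#$-matrix is range column sufficient and has a group inverse. Conversely, a range column sufficient Z-matrix with a group inverse is an M-matrix with "property c", and Corollary 3.1 applies. □

**Remark 3.2.** Theorems 3.2 and 3.3 place the best constant $c$ in $K\le c\kappa$, taken over all Banach lattices and all M-operators of index at most $1$ with $\mu=1$, between $2$ and $8$. We have not determined its value.
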